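# DUALITY FOR CONTINUOUS TIME NETWORK PROGRAMS WITH INCOMMENSURABLE TIME LAGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider single-commodity network flows on a finite horizon with real time lags and piecewise analytic supplies and capacities. The objective is separable and concave, with marginal returns that are Lipschitz in the flow and of bounded variation in time. If every node has positive storage capacity, feasibility alone implies that the primal and dual optima are attained and equal, whatever the lags. If some nodes have no storage, this holds for all such data exactly when the net lags around cycles are commensurable within each connected group of those nodes. We deduce Kuhn–Tucker conditions without a constraint qualification and a first order error bound for discretization.

## 1. INTRODUCTION

Farr and Hanson [3] sought a duality theorem and Kuhn–Tucker conditions for concave programs with arbitrary time lags, with a view to Koopmans' water storage problem [9]. Their duality theorem imposes sign conditions on the kernels, which a store bounded on both sides does not satisfy. Multipliers for such constraints exist under Slater's condition, but that condition fails as soon as a drought forces a reservoir to be empty or a flood forces it to be full. A finite network needs no qualification of this kind. Here we determine the lags for which a continuous time network needs none.

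Let $V$ be a finite set of nodes and $o$ a further node representing the outside. Each arc $a$ of a finite set $A$ runs from $v_a$ to $w_a$ in $V\cup\{o\}$ and has a real lag $\alpha_a\ge0$.

**Primal Problem.** Maximize

$$J(x)=\sum_a\int_0^T\phi_a(x_a(t),t)\,dt\tag{1}$$

over measurable $x$, subject to

$$0\le x_a(t)\le b_a(t)\ \text{ on }[0,T),\qquad x_a(t)=0\ \text{ elsewhere},\tag{2}$$

$$0\le y_v(t)\le\theta_v(t),\qquad v\in V,\ 0\le t\le T,\tag{3}$$

where

$$y_v(t)=y_v^0+\int_0^t\Big\{r_v(s)+\sum_{w_a=v}x_a(s-\alpha_a)-\sum_{v_a=v}x_a(s)\Big\}ds.$$

Two assumptions are made throughout.

**(A1)** The functions $b_a\ge0$, $r_v$ and $\theta_v$ are piecewise analytic: each has finitely many pieces, and each piece extends analytically past its endpoints. Each $\theta_v$ is continuous. Either $\theta_v>0$ on $[0,T]$, and $v$ is a *reservoir*, or $\theta_v\equiv0$, and $v$ is a *junction*.

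**(A2)** For some $B\ge\max_a\sup b_a$, the function $\phi_a(\cdot,t)$ is concave and differentiable on $[0,B]$ and vanishes at $0$. Its derivative $\mu_a$ satisfies $|\mu_a|\le\Gamma$ and

$$|\mu_a(x,t)-\mu_a(x',s)|\le L|x-x'|+|\omega(t)-\omega(s)|,\qquad s,t\in[0,T),$$

where $L>0$ and $\omega:\mathbb R\to[0,\infty)$ is bounded, nondecreasing and right continuous.

We take $b_a,r_v,\dot\theta_v,\mu_a$ to be right continuous in time and zero outside $[0,T)$. Linear returns $c_a(t)x_a(t)$ with $c_a$ of bounded variation satisfy (A2). Linear holding costs with integrable coefficients take this form after integration by parts. Unlimited storage is represented by a large constant $\theta_v$.

A *potential* is a family $\pi=(\pi_v)$ of right continuous functions of bounded variation that vanish outside $[0,T)$, with $\pi_o=0$. Write $(d\pi_v)^\pm$ for the positive and negative parts of the measure $d\pi_v$ on $(0,T]$, and put

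$$z_a(t)=\pi_{w_a}(t+\alpha_a)-\pi_{v_a}(t),\qquad F_a(z,t)=\max_{0\le x\le b_a(t)}\{\phi_a(x,t)+zx\},$$

$$S_v(\pi_v)=y_v^0\pi_v(0)+\int\theta_v\,(d\pi_v)^+.$$

**Dual Problem.** Minimize over all potentials

$$G(\pi)=\sum_a\int_0^TF_a(z_a(t),t)\,dt+\sum_v\Big\{\int_0^Tr_v\pi_v\,dt+S_v(\pi_v)\Big\}.\tag{4}$$

A closed walk may use arcs in either direction. Its *net lag* is the sum of their lags, with a minus sign for each arc used backward. The decisive condition is the following.

**(C)** In each connected component of the subnetwork spanned by the junctions, the net lags of all closed walks are integer multiples of one number, which may depend on the component.

Condition (C) does not involve any arc that meets a reservoir. In particular it holds for all real lags when every node is a reservoir. Under (A1), (A2) and (C), Theorem 2 shows that every feasible problem has an optimal potential. Theorem 4 shows that (C) cannot be weakened for any network.

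For linear objectives and zero lags the problem is a separated continuous linear program. Pullan [13] proved strong duality for these programs with piecewise analytic data, and (4) is a dual of his type; see also Shindin and Weiss [15]. Pullan [14] treated rational lags by cutting the horizon into equal periods, which removes the lags. His constraint matrices are more general than ours. Koch and Nasrabadi [7], [8] obtained strong duality for networks through shortest paths, again for rational lags. Philpott [12] proved a max flow–min cut theorem with lags, and Horsley and Wrobel [6] studied water values for a single reservoir. We know of no earlier theorem giving dual attainment for general costs and incommensurable lags in these networks without an interiority assumption.

The theory for rational lags rests on piecewise analytic optimal solutions. Section 3 shows that these need not exist for irrational lags, even with storage at every node. We use storage instead to make prices piecewise monotone. This confines any blow-up of the prices to finite clusters of the time-expanded network, where a comparison argument excludes it.

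## 2. RESULTS

**Theorem 1.** *If the Primal Problem is feasible, it has an optimal solution, and $\max J=\inf G$.*

This is a standard consequence of compactness and the following identity.

**Lemma 1.** *If $x$ satisfies (2) and $\pi$ is a potential, then*

$$G(\pi)-J(x)=\sum_a\int_0^T\{F_a(z_a,t)-\phi_a(x_a,t)-z_ax_a\}dt+\sum_v\Big\{\int(\theta_v-y_v)(d\pi_v)^++\int y_v(d\pi_v)^-\Big\}.\tag{5}$$

*If $x$ is feasible, every term on the right is nonnegative.*

**Proof.** A change of variable and an integration by parts give

$$\sum_a\int z_ax_a\,dt=\sum_v\int\pi_v(\dot y_v-r_v)\,dt=-\sum_v\Big\{y^0_v\pi_v(0)+\int y_v\,d\pi_v+\int r_v\pi_v\,dt\Big\}.$$

Substitute this in (4). Q.E.D.

**Proof of Theorem 1.** The set $X$ defined by (2) is weakly compact in $L^2$, the constraints (3) are weakly closed, and $J$ is weakly upper semicontinuous. Hence the maximum exists.

Let $\mathcal L(x,\pi)$ be $J(x)$ plus the last sum in (5). Then $\max_{x\in X}\mathcal L=G(\pi)$. Also $\inf_\pi\mathcal L$ equals $J(x)$ if (3) holds. Otherwise it is $-\infty$, as one sees by taking multiples of indicators of intervals $[0,t)$. Fan's theorem [2] states that maximum and infimum commute for a function that is concave and upper semicontinuous on a compact convex set in its first variable and convex in its second. It applies to $\mathcal L$. Q.E.D.

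**Theorem 2 (Duality Theorem).** *Suppose that (C) holds and the Primal Problem is feasible. Then the Dual Problem has an optimal solution, and $\max J=\min G$. The solution can be taken piecewise monotone at every reservoir.*

Three lemmas are needed. The first is finite dimensional. A *static problem* consists of a directed graph on vertices $1,\dots,k$, numbers $r_i$, and a box $Q=\prod[l_i,u_i]$. Each edge $e$ has a capacity $b_e\in[0,B]$ and a function $\phi_e$ on $[0,B]$ whose derivative $\mu_e$ is nonincreasing and $L$-Lipschitz. The problem is to minimize over $Q$

$$\Phi(p)=\sum_{e=(i,j)}F_e(p_j-p_i)+\sum_ir_ip_i,\qquad F_e(z)=\max_{0\le x\le b_e}\{\phi_e(x)+zx\}.$$

Its *sign pattern* records the sign $(+,0,-)$ of every linear combination of the $b_e$ and $r_i$ with coefficients $0,\pm1$. We write $\wedge,\vee$ for coordinatewise minimum and maximum. A scalar added to a vector is added to each coordinate.

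Part (a) below uses translation submodularity [10]. Part (b) is in the spirit of the sensitivity bounds of [5].

**Lemma 2.** *(a) A static problem has a least minimizer $q$. If $p\in Q$ and $\rho\ge0$, then $p\wedge(q+\rho)$ and $p\vee(q-\rho)$ lie in $Q$, and*

$$\Phi(p\wedge(q+\rho))\le\Phi(p),\qquad\Phi(p\vee(q-\rho))\le\Phi(p).$$

*The second inequality is strict unless $p\ge q-\rho$.*

*(b) Let a second problem, marked by primes, have the same graph and sign pattern. Let $\beta$ be the largest difference between corresponding endpoints of the boxes, and put*

$$\Delta=\sum_e|b_e-b_e'|+\sum_i|r_i-r_i'|,\qquad\gamma=\max_e\|\mu_e-\mu_e'\|_\infty+L\Delta.$$

*Then $\|q-q'\|_\infty\le\beta+k\gamma$.*

**Proof.** (a) A convex function of $p_j-p_i$ is submodular and is unchanged when a scalar is added to $p$. Therefore, for all $p,q\in Q$,

$$\Phi(p\wedge(q+\rho))+\Phi((p-\rho)\vee q)\le\Phi(p)+\Phi(q).\tag{6}$$

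The linear terms cancel because the two new vectors have sum $p+q$. Their coordinates lie between those of $p$ and $q$, so they belong to $Q$. Taking $\rho=0$ shows that the minimizers form a compact lattice, which has a least element $q$. The first inequality now follows from (6). Interchanging $p$ and $q$ gives the second. It is strict unless $q\wedge(p+\rho)$ is a minimizer, and hence equal to $q$.

(b) By symmetry it suffices to bound $d=q-q'$ above. Suppose $\max d_i>\beta+k\gamma$. Arrange the $d_i$ in decreasing order and stop at the first drop exceeding $\gamma$, if there is one. This gives a nonempty set $U$ with

$$d_i>\beta\quad(i\in U),\qquad d_i-d_j>\gamma\quad(i\in U,\ j\notin U).$$

On $U$ we have $q_i>l_i$ and $q_i'<u_i'$. Put $p=q-s1_U$, with $s>0$ so small that $p\in Q$ and the displayed inequalities persist for $p-q'$. Since $q$ is the least minimizer, $\Phi(p)>\Phi(q)$. The derivative of $\Phi$ at $p$ in the direction $1_U$ is therefore negative:

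$$D=\sum_{i\in U}r_i+\sum_{e\text{ enters }U}x_e-\sum_{e\text{ leaves }U}x_e<0.$$

Here $x_e$ attains the maximum in $F_e(z_e)$, where $z_e=p_j-p_i$. The corresponding derivative $D'$ of $\Phi'$ at $q'$ is nonnegative.

Call an entering edge *free* if $x_e<b_e$ and $x_e'>0$. For such an edge,

$$\mu_e(x_e)+z_e\le0\le\mu_e'(x_e')+z_e',\qquad z_e-z_e'>\gamma.$$

Thus $\mu_e(x_e')-\mu_e(x_e)>L\Delta$, and so $x_e-x_e'>\Delta$. If an entering edge is not free, there is $\epsilon_e\in\{0,1\}$ with $x_e\ge\epsilon_eb_e$ and $x_e'\le\epsilon_eb_e'$. For leaving edges, make the same definition and argument with the two problems interchanged.

A free edge contributes more than $\Delta$ to $D-D'$. Any other edge contributes at least $-|b_e-b_e'|$. Since $D-D'<0$, there is no free edge. But then

$$\sum_{i\in U}r_i+\sum_{e\text{ enters }U}\epsilon_eb_e-\sum_{e\text{ leaves }U}\epsilon_eb_e\le D<0,$$

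while the same combination of the primed data is at least $D'\ge0$. This contradicts the equality of the sign patterns. Q.E.D.

We now fix some constants and terminology for a feasible problem satisfying (C).

*Pieces.* Choose $\eta>0$ such that $T/\eta$ is an integer and, at every reservoir,

$$\eta\,(\sup|r_v|+2|A|B)<\min\theta_v.\tag{7}$$

The intervals $[i\eta,(i+1)\eta)$, $i\in\mathbb Z$, are *cells*. A *piece* is a reservoir together with a cell in $[0,T)$. Let $N$ be the number of pieces.

*The expanded network.* Its points are the pairs $(v,t)$ with $v\in V\cup\{o\}$ and $t\in\mathbb R$. Its edge $(a,t)$ joins $(v_a,t)$ to $(w_a,t+\alpha_a)$. Directions are ignored in speaking of connectedness. A point is *live* if $v\in V$ and $0\le t<T$. All other points have potential zero.

A *block* is a connected component of the live junction points. Two points of a block at the same node differ in time by the net lag of a closed walk among junctions. By (C), blocks therefore have at most $m_0$ points, for some integer $m_0\ge1$. This is the only use of (C). Put

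$$m=(N+1)(2|A|+1)m_0+1.$$

A block and its neighbors together have at most $m$ points. A connected set of live points, $s$ of which are reservoir points, has at most $\max\{m_0,\,s(1+2|A|m_0)\}$ points. Consequently

$$\text{every connected set of }m\text{ live points contains more than }N\text{ reservoir points.}\tag{8}$$

*Regular intervals.* Let $\Lambda$ be the finite set of sums of at most $m$ terms $\pm\alpha_a$, including $0$. Choose $\delta>0$ smaller than the distance between any two distinct elements of $\Lambda$. Consider the finite list of functions

$$b_a(t+\lambda),\quad r_v(t+\lambda),\quad\dot\theta_v(t+\lambda)\qquad(a\in A,\ v\in V,\ \lambda\in\Lambda).\tag{9}$$

An interval $I=[t_1,t_2)\subset[0,T)$ is *regular* if:

- its length is at most $\delta$;
- each $I+\lambda$, $\lambda\in\Lambda$, lies in one cell;
- every combination of (9) with coefficients $0,\pm1$ has constant sign in the interior of $I$.

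By (A1), $[0,T)$ can be partitioned into finitely many regular intervals. The translates $I+\lambda$ of a regular interval have disjoint closures.

*Induced problems.* We shall use families $\Phi_t$, $t\in I$, of static problems on a fixed graph with at most $m$ vertices. The edges are edges $(a,t+\lambda)$, $\lambda\in\Lambda$, with their given capacities and returns. Each $r_i$ is a fixed signed sum of members of (9), and no member is used twice among all the capacities and $r_i$. Call such a family *induced*. If $I$ is regular, Lemma 2(b) gives, for $s,t$ in its interior,

$$\|q(t)-q(s)\|_\infty\le\beta(s,t)+|\Omega(t)-\Omega(s)|.\tag{10}$$

Here $\beta(s,t)$ measures the change in the box, and

$$\Omega(t)=m\sum_{\lambda\in\Lambda}\omega(t+\lambda)+mL\sum_{f\text{ in }(9)}\operatorname{Var}(f;(-\infty,t]).$$

This function is nondecreasing and right continuous, with $0\le\Omega\le\Omega^*<\infty$.

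For $M\ge1$, let $\mathcal P_M$ be the set of potentials with $|\pi_v|\le M$, except that junction components are only required to be measurable. Since $S_v=0$ at junctions, $G$ is defined on $\mathcal P_M$. The removal of narrow peaks in the next proof is familiar from total variation regularization [1].

**Lemma 3.** *Among the minimizers of $G$ on $\mathcal P_M$ there is one, $\pi$, that minimizes $\sum_v\int\pi_v\,dt$. It is monotone on every piece. After a change on a null set, it is a potential with $\operatorname{Var}\pi_v\le KM$ for all $v$, where $K$ is independent of $M$.*

**Proof.** Integration by parts and regularity of measures give

$$S_v(\pi_v)=\sup\Big\{-\int\pi_v\dot y\,dt:\ y\text{ Lipschitz},\ y(0)=y_v^0,\ 0\le y\le\theta_v\Big\}.$$

The other terms of $G$ are convex and continuous in $L^2$, so $G$ is weakly lower semicontinuous. On a sublevel set of $G$ in $\mathcal P_M$, the reservoir components have uniformly bounded variation, because $\min\theta_v>0$. By Helly's theorem the sublevel sets are weakly compact. Both minima are therefore attained.

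Let $v$ be a reservoir, and suppose that $t_1<t_2<t_3$ lie in one cell with

$$\pi_v(t_2)>c=\max\{\pi_v(t_1),\pi_v(t_3)\}.$$

Let $h=\sup_{[t_1,t_3]}\pi_v-c$, and replace $\pi_v$ by $\pi_v\wedge c$ on $[t_1,t_3]$. The increments of $\pi_v\wedge c$ and $(\pi_v-c)^+$ never have opposite signs, so their positive variations add. Thus $S_v$ falls by at least $h\min\theta_v$. The rest of $G$ rises by at most $h\eta(\sup|r_v|+2|A|B)$. By (7) this contradicts minimality. A valley is excluded in the same way, using $\pi_v\vee c$. Hence $\pi_v$ is monotone on each cell, and its variation is $O(M)$.

Now let $v$ be a junction and $I$ a regular interval. The block of $(v,t)$ is $\{(v_i,t+\lambda_i)\}$, with the same pairs $(v_i,\lambda_i)$ for all $t\in I$. The terms of $G$ involving these points are $\int_I\Phi_t(p(t))dt$ for an induced family, where $p(t)$ lists the potentials. In its box, the block coordinates range over $[-M,M]$ and each neighbor is fixed at its actual potential. The neighbors are reservoir points or are not live. By (10), the least minimizer $q(t)$ has variation $O(M)$ in the interior of $I$.

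Replace $p$ by $q$. This decreases $G$ unless $p(t)$ is a minimizer almost everywhere. In that case it decreases $\sum\int\pi_v$ unless $p=q$ almost everywhere. So $p=q$ almost everywhere. Summing over a fixed regular partition, and allowing $2M$ for each endpoint, gives the bound. Q.E.D.

**Lemma 4.** *For a suitable $M$, the values of the potential in Lemma 3, taken over all nodes and times, omit an open interval of length $\Gamma+1$ in $(0,M)$ and another in $(-M,0)$.*

**Proof.** Take $M=\kappa W$ with $W\ge\Gamma+1$. We choose $\kappa$ first and $W$ last. Put $D=3mW$. Label each piece *increasing* or *decreasing* according to Lemma 3, counting constant pieces as increasing.

*Step 1. Exceptional levels.* Let $E$ consist of the following numbers:

- $0$ and $\pm M$;
- the values $\pi_v(s)$, where $v$ is a reservoir and $s\in\delta\mathbb Z\cap[0,T)$;
- for each increasing piece $(v,P)$, decreasing piece $(v',P')$ and $\lambda\in\Lambda$, one value $\pi_v(s)$ with $s\in P$, $s+\lambda\in P'$ and $|\pi_v(s)-\pi_{v'}(s+\lambda)|\le D$, if such an $s$ exists.

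The size of $E$ has a bound $E_0$ independent of $M$ and $W$. Set $\kappa=(18m+2)E_0$. Then each of $(0,M)$ and $(-M,0)$ contains an interval of length $W$ at distance more than $3D$ from $E$. Let $Z$ be either of these intervals. We shall find the required gap inside $Z$.

*Step 2. Finite clusters.* Call an edge of the expanded network *short* if the potentials at its ends differ by at most $3W$. The *cluster* of a point is its component in the graph of short edges. We claim that the cluster of a point with potential in $Z$ consists of fewer than $m$ points, all live, and that its reservoir points lie in pieces with one label.

Let $C$ be any set of at most $m$ points that contains the given point and is connected by short edges. Two points of $C$ differ in time by an element of $\Lambda$ and in potential by at most $D$. All potentials on $C$ are thus at distance more than $2D$ from $E$. Since $0\in E$, the points are live.

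If two points of $C$ lay in the same piece, a multiple of $\delta$ would lie between their times. By monotonicity the potential there would be within $D$ of theirs. This is impossible, since that potential belongs to $E$. So $C$ has at most $N$ reservoir points, and (8) gives $|C|<m$. It follows that the whole cluster has fewer than $m$ points, and we may take it to be $C$.

Suppose the cluster contains $(v,t)$ in an increasing piece and $(v',t+\lambda)$ in a decreasing one. Then a time $s$ was selected for these two pieces and this $\lambda$ in Step 1. Between $s$ and $t$, both $\pi_v(\cdot)$ and $-\pi_{v'}(\cdot+\lambda)$ are nondecreasing, and their sum changes by at most $2D$. Hence $|\pi_v(t)-\pi_v(s)|\le2D$, again a contradiction. The claim follows.

*Step 3. Reduction to a static problem.* Partition $[0,T)$ into regular intervals on each of which every function $\pi_u(\cdot+\lambda)$, $u\in V$, $\lambda\in\Lambda$, oscillates by at most $W$. To do so, refine a fixed regular partition whenever the accumulated variation of one of these functions reaches a multiple of $W$. Since $\operatorname{Var}\pi_u\le K\kappa W$, the number of intervals has a bound $R$ independent of $W$.

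Let $I$ be one of them, and suppose $\pi_v(t_0)\in Z$ for some $v\in V$ and $t_0\in I$. Write the cluster of $(v,t_0)$ as $\{(v_i,t_0+\lambda_i)\}$, and put

$$p_i(t)=\pi_{v_i}(t+\lambda_i),\qquad Q=\prod_i\,[\inf_Ip_i,\ \sup_Ip_i].$$

All reservoir coordinates of $p$ are monotone in the same direction on $I$. Let $\tilde p:I\to Q$ be right continuous, with reservoir coordinates monotone in that direction. Substituting $\tilde p$ for $p$ defines $\tilde\pi\in\mathcal P_M$, because the translates of $I$ are disjoint. We show that

$$G(\tilde\pi)-G(\pi)\le\int_I\{\Phi_t(\tilde p(t))-\Phi_t(p(t))\}dt\tag{11}$$

for an induced family $\Phi_t$ on the fixed box $Q$.

Edges with both ends in the cluster give the edges of $\Phi_t$, and the supplies give linear terms. An edge $(a,t+\lambda)$ with just one end in the cluster has $|z|>3W$ at $t=t_0$. For all $t\in I$ and all cluster values in $Q$, it therefore has $|z|>W\ge\Gamma$, with fixed sign. On this range $F_a$ is affine, with slope $0$ or $b_a(t+\lambda)$. So this edge also gives a linear term.

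It remains to consider $S_u$ at a reservoir $u=v_i$. Write $I+\lambda_i=[c,d)$ and $e=\tilde\pi_u-\pi_u$.

In the increasing case, $e(c)\ge0\ge e(d-)$. The upward jumps at $c$ and $d$ grow by at most $e(c)$ and $-e(d-)$ respectively. If $c=0$, the initial term of $S_u$ grows instead, by at most $\theta_u(0)e(0)$. The contribution of this interval to the change in $S_u$ is thus at most

$$\theta_u(c)e(c)+\int_{(c,d)}\theta_u\,de-\theta_u(d)e(d-)=-\int_c^d\dot\theta_u\,e\,dt,$$

which is one more linear term. In the decreasing case, $e(c)\le0\le e(d-)$. Neither the initial term nor an upward jump grows, and there is no positive variation inside the interval. The contribution is at most zero. This proves (11).

*Step 4. Comparison.* Let $q(t)$ be the least minimizer of $\Phi_t$, defined at the left endpoint of $I$ by its right limit. It satisfies (10) with $\beta=0$. Put $\rho=\Omega$ in the increasing case and $\rho=\Omega^*-\Omega$ in the decreasing case. Then $0\le\rho\le\Omega^*$, and every coordinate of $q+\rho$ is right continuous and monotone in the required direction. Therefore both

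$$p\wedge(q+\rho)\qquad\text{and}\qquad p\vee(q+\rho-\Omega^*)$$

are admissible choices of $\tilde p$.

By Lemma 2(a) and (11), the first gives a minimizer of $G$ lying below $\pi$. By the choice of $\pi$, it equals $p$ almost everywhere. The second strictly decreases $G$ unless it too equals $p$ almost everywhere. By right continuity, $\|p-q\|_\infty\le\Omega^*$ throughout $I$. Since $q$ oscillates by at most $\Omega^*$, the oscillation of $\pi_v$ on $I$ is at most $3\Omega^*$.

The values of $\pi$ in $Z$ are consequently covered by $R|V|$ intervals of length $3\Omega^*$. Neither number depends on $W$, which is the length of $Z$. Any $W>(R|V|+1)(3\Omega^*+\Gamma+1)$ gives the gap. Q.E.D.

**Proof of Theorem 2.** Take $M$ and $\pi$ from Lemma 4. Let $\chi_v(t)$ be $1$ when $\pi_v(t)$ lies above the positive gap, and $0$ otherwise. Then $\chi$ is a potential with finitely many jumps. Each occurs at a jump of $\pi$ of the same sign and of size at least $\Gamma+1$.

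The function $s\mapsto G(\pi+s\chi)$ is affine on $[-1,\infty)$. Indeed, an edge across the gap keeps $|z|\ge\Gamma$ with fixed sign, the other edges are unaffected, and

$$(d(\pi_v+s\chi_v))^+=(d\pi_v)^++s(d\chi_v)^+.$$

By Lemma 1 and feasibility, this affine function is bounded below, so its slope is nonnegative. Thus $G(\pi-\chi)\le G(\pi)$. In the same way, we may then raise by $1$ all values below the negative gap.

The result is a piecewise monotone function at each reservoir, and it is a potential $\bar\pi$ that minimizes $G$ on $\mathcal P_M$ with $|\bar\pi_v|\le M-1$. For any potential $\pi'$, we have $\bar\pi+s(\pi'-\bar\pi)\in\mathcal P_M$ for small $s>0$. Convexity gives $G(\pi')\ge G(\bar\pi)$. Theorem 1 gives the equality of the optimal values. Q.E.D.

**Corollary 2.1.** *Under the hypotheses of Theorem 2, suppose $\phi_a(x,t)=c_a(t)x$, where the $c_a$ are integer valued step functions. Then some optimal potential is integer valued and has finitely many jumps.*

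**Proof.** For integer $c$ and real $p,p'$,

$$\int_0^1\lfloor p+s\rfloor ds=p,\qquad\int_0^1\big(c+\lfloor p'+s\rfloor-\lfloor p+s\rfloor\big)^+ds=(c+p'-p)^+.$$

By the coarea formula, $\lfloor\bar\pi+s\rfloor$ agrees almost everywhere with a potential for almost every $s\in(0,1)$, and the terms $S_v$ also average correctly. Hence $G(\bar\pi)=\int_0^1G(\lfloor\bar\pi+s\rfloor)ds$, and almost all of these potentials are optimal. Q.E.D.

Rounding lags to a grid is a standard method of approximation; see [4]. For $h=T/n$, consider the following finite network program. The flow $x_a$ is a constant $x_{ai}$ on $[ih,(i+1)h)$, between $0$ and the mean of $b_a$ there. Lags are rounded down to multiples of $h$. The objective is $\sum_{a,i}h\phi_a(x_{ai},ih)$. Constraint (3) is imposed at grid points only, with both bounds relaxed by $ch$.

**Corollary 2.2.** *Under the hypotheses of Theorem 2, for each sufficiently large fixed $c$, the value of this program is $\max J+O(h)$.*

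**Proof.** Rounding the lags changes the stores by $O(h)$, uniformly over flows bounded by $B$. So does redistributing such a flow within grid intervals. The grid averages of an optimal flow are therefore feasible when $c$ is large. By Jensen's inequality and (A2), they lose at most $O(h)$ in value.

Conversely, given a grid solution, distribute it within each interval in proportion to $b_a$. This changes it by $O(h)$ in $L^1$, since $b_a$ has bounded variation, and so changes its value by $O(h)$. The resulting $x$ satisfies (2) and violates (3) by $O(h)$. Identity (5) gives $J(x)\le G(\bar\pi)+O(h)\sum_v\operatorname{Var}\bar\pi_v$. Q.E.D.

The next theorem permits a further term $H$ in the objective, which need not be separable or concave.

**Theorem 3 (Kuhn–Tucker Theorem).** *Assume (C). Let $\bar x$ be feasible, with stores $\bar y$. Suppose there are functions $h_a$ of bounded variation such that, for every feasible $x$, the one-sided derivative of $H$ at $\bar x$ in the direction $x-\bar x$ is $\sum_a\int h_a(x_a-\bar x_a)dt$. If $\bar x$ maximizes $J+H$, there is a potential $\pi$ such that:*

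*(i) for almost every $t$, $\bar x_a=b_a$ where $\mu_a(\bar x_a,t)+h_a+z_a>0$, and $\bar x_a=0$ where this quantity is negative;*

*(ii) $(d\pi_v)^+$ is carried by $\{\bar y_v=\theta_v\}$, and $(d\pi_v)^-$ by $\{\bar y_v=0\}$.*

*If $H$ is concave, in particular if $H=0$, these conditions are also sufficient.*

**Proof.** Put $J_1(x)=J(x)+\sum\int h_ax_a\,dt$, with the $h_a$ taken right continuous. This objective satisfies (A2). If $\bar x$ maximizes $J+H$, the derivative of $J_1$ at $\bar x$ toward every feasible point is nonpositive. By concavity, $\bar x$ maximizes $J_1$. Theorem 2 supplies a potential for which every term of (5), written for $J_1$, vanishes. This is equivalent to (i) and (ii).

Conversely, (i), (ii) and Lemma 1 show that $\bar x$ maximizes $J_1$. A concave $H$ lies below its linearization, so $\bar x$ maximizes $J+H$. Q.E.D.

The converse of Theorem 2 uses the classical small divisor obstruction for step functions over an irrational rotation; compare [11].

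**Theorem 4.** *Fix a network, its lags and its set of junctions, and suppose (C) fails. Then there is a feasible Primal Problem, with linear objective and step function data, whose dual has no optimal solution. This remains true if arbitrary integrable potentials are allowed at junctions.*

**Proof.** Take a component that violates (C) and a spanning tree of it. Choose numbers $s_v\ge0$ such that $\sigma_a=s_{v_a}+\alpha_a-s_{w_a}$ vanishes on the tree. Net lags of closed walks are signed sums of the $\sigma_a$. Hence two arcs $a_1,a_2$ have nonzero $\sigma_a$ with irrational ratio. Choose the unit of time so that $|\sigma_{a_1}|=1-\beta$ and $|\sigma_{a_2}|=\beta$, where $\beta$ is irrational. Put $T=1+\max s_v$.

Give each tree arc, and each of $a_1,a_2$, capacity $2$ at the times $s_{v_a}+u$ for which $u$ and $u+\sigma_a$ lie in $[0,1)$. All other arc capacities are zero. Take $y^0=0$ and $\theta_v=1$ at reservoirs. Choose step functions $r_v$ so that $\bar x=b/2$ has $y\equiv0$.

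For each $u\in[0,1)$, the points $(v,s_v+u)$ form a copy $\mathcal T_u$ of the tree. Let $\tau u=u-\beta\pmod 1$. The remaining edges of positive capacity are edges $e(u)$ joining $\mathcal T_u$ and $\mathcal T_{\tau u}$, one for each $u$. The edge $e(u)$ belongs to $a_1$ if $u<\beta$ and to $a_2$ otherwise. Put $\epsilon(u)=1$ if it points toward $\mathcal T_{\tau u}$, and $\epsilon(u)=-1$ if not. Give it the unit return $\epsilon(u)f(u)$, where

$$f=1_{[0,\beta/2)}-1_{[\beta/2,\beta)}.$$

All other returns are zero.

For feasible $x$, let $\zeta(u)$ be $\epsilon(u)$ times the value of $x-\bar x$ on $e(u)$. Conservation of flow on $\mathcal T_u$ gives $\zeta(u)=\zeta(\tau^{-1}u)$ almost everywhere. By ergodicity $\zeta$ is constant, so $J(x)-J(\bar x)=\zeta\int f=0$. Thus $\bar x$ is optimal.

Suppose $\pi$ is optimal. For feasible flows, (5) also holds with integrable junction potentials, the junction terms being omitted. By Theorem 1 its terms vanish at $\bar x$. Since $\bar x$ is strictly between its bounds wherever $b_a>0$, the potential has a common value $P(u)$ on $\mathcal T_u$, and

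$$P(u)-P(\tau u)=f(u)\quad\text{almost everywhere.}\tag{12}$$

Write $\mathrm e(s)=\exp(2\pi i s)$ and $\xi_n=\mathrm e(-n\beta/2)$. For $n\ge1$, the Fourier coefficients in (12) satisfy

$$(1-\xi_n^2)\hat P(n)=\frac{(1-\xi_n)^2}{2\pi in},\qquad\text{so}\qquad|\hat P(n)|=\frac{|1-\xi_n|}{2\pi n|1+\xi_n|}.$$

Consecutive convergents of $\beta$ have coprime numerators. There are therefore infinitely many $n$ with $|n\beta-j|<1/n$ for an odd integer $j$. For these $n$ we have $|1+\xi_n|\le\pi/n$, so $\hat P(n)$ does not tend to zero. This contradicts the Riemann–Lebesgue lemma. Q.E.D.

## 3. EXAMPLES OF WATER STORAGE MODELS WITH TIME LAGS

Consider reservoirs joined by rivers, canals and pumping lines with arbitrary travel times. Let inflows, prescribed withdrawals and capacities satisfy (A1), and suppose that a feasible policy exists.

**Thermal cost.** Suppose the power plants discharge out of the system and serve a common piecewise analytic demand $g(t)\ge0$. A shortfall $s$ costs $\psi(s)$, where $\psi$ is convex and twice continuously differentiable on $\mathbb R$. Lead all turbine flows, without lag, into one junction. Join it to $o$ by an arc with capacity $g(t)$ and return $\psi(g(t))-\psi(g(t)-x)$.

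Conditions (A2) and (C) hold. By Theorem 3, a policy is optimal exactly when it is supported by water values that rise only while a reservoir is full and fall only while it is empty. This includes systems whose withdrawals force reservoirs to run dry.

**Variable head.** Now allow plants anywhere in the network, selling at a price $c(t)$ of bounded variation. A plant on an arc $a$ leaving reservoir $v$ earns $\int c\,\lambda_a(y_v)x_a\,dt$, where the conversion factor $\lambda_a$ is continuously differentiable. Total revenue need not be concave. Its gradient at $\bar x$ consists of the terms $c\lambda_a(\bar y_v)$ and of indefinite integrals of bounded functions, so it has bounded variation. The conditions of Theorem 3 are therefore necessary.

In the example of [3], plants in series also share one demand constraint. That is a side constraint on the network, and our theorems do not cover it.

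**Optimal solutions need not be piecewise analytic.** Take two initially empty reservoirs of capacity $1$. Join the first to the second by three channels with lags $0$, $1-\beta$ and $\beta$, where $\beta=\sqrt2-1$. Use the capacities, supplies and returns from the proof of Theorem 4, with $s_v=0$ and $T=1$, but with

$$f(u)=u^4-2u^3+u^2-\tfrac1{30}.$$

This function has mean zero and Fourier coefficients $O(n^{-4})$. The distance from $n\beta$ to the integers is at least a constant times $1/|n|$. Hence (12) has a periodic solution $P$ of class $C^1$.

The function $P$ is of class $C^3$ on no interval. Otherwise finitely many rotations of that interval would cover the circle, and (12) would make $P$ piecewise $C^3$. The jumps of $(P-P\circ\tau)'''$ would then sum to zero. But $f'''$ has exactly one jump on the circle.

Add a small supply $\nu f$, $\nu\ne0$, at the first reservoir. Charge a holding cost $k>\max|P'|$ at both. The total supply is zero and all flow arrives by time $1$, so every feasible policy ends with empty reservoirs. Integration by parts then shows that the objective is

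$$\text{constant}-\int_0^1(k-P'(t))(y_1+y_2)\,dt.$$

A flow with $y\equiv0$ satisfies $\zeta(u)-\zeta(\tau^{-1}u)=\nu f(u)$, that is,

$$\zeta(u)=-\nu P(\tau u)+\text{constant}.$$

For small $\nu$ there is such a flow strictly between its bounds wherever $b_a>0$. The optimal flows are therefore exactly the feasible flows with $y\equiv0$. When the holding cost is absorbed in the returns, (5) and ergodicity force every optimal potential to equal $P(t)-kt$ plus a constant on $[0,1)$.

Thus the data are piecewise polynomial and Theorem 2 applies. Yet no optimal potential is analytic on any subinterval of the horizon, and no optimal flow is analytic on any interval during which a delayed channel has positive capacity.

**Some regularity in time is necessary.** This is so even for two initially empty reservoirs and zero lags; compare [13]. First, let a unit supply at one meet a unit withdrawal at the other through an arc of capacity $2$ and unit return $c(t)$. An optimal potential must satisfy $\pi_1-\pi_2=c$ almost everywhere, so bounded variation of $c$ is needed.

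Second, take no supplies and two opposite arcs of unit return. Let their capacities be $C^\infty$ and positive on disjoint intervals that alternate infinitely often. Only the zero flow is feasible. An optimal potential would have $\pi_1-\pi_2\ge1$ and $\pi_1-\pi_2\le-1$ on alternate intervals, which is incompatible with bounded variation. So piecewise analyticity in (A1) cannot be replaced by smoothness.

## REFERENCES

[1] T. F. Chan and S. Esedoğlu, Aspects of total variation regularized $L^1$ function approximation, *SIAM J. Appl. Math.* 65 (2005), 1817–1837.

[2] K. Fan, Minimax theorems, *Proc. Nat. Acad. Sci. U.S.A.* 39 (1953), 42–47.

[3] W. H. Farr and M. A. Hanson, *Continuous time programming with nonlinear time delayed constraints*, FSU Statistics Report M248, Florida State University, 1972.

[4] L. Fleischer and M. Skutella, Quickest flows over time, *SIAM J. Comput.* 36 (2007), 1600–1630.

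[5] F. Granot and A. F. Veinott, Jr., Substitutes, complements and ripples in network flows, *Math. Oper. Res.* 10 (1985), 471–497.

[6] A. Horsley and A. J. Wrobel, Profit-maximizing operation and valuation of hydroelectric plant: a new solution to the Koopmans problem, *J. Econom. Dynam. Control* 31 (2007), 938–970.

[7] R. Koch and E. Nasrabadi, Flows over time in time-varying networks: optimality conditions and strong duality, *European J. Oper. Res.* 237 (2014), 580–589.

[8] R. Koch and E. Nasrabadi, Continuous-time dynamic shortest path problems with negative transit times, *SIAM J. Control Optim.* 52 (2014), 2449–2481.

[9] T. C. Koopmans, Water storage policy in a simplified hydroelectric system, *Proc. First International Conference on Operational Research*, 1957.

[10] K. Murota, *Discrete Convex Analysis*, SIAM, 2003.

[11] K. Petersen, On a series of cosecants related to a problem in ergodic theory, *Compositio Math.* 26 (1973), 313–317.

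[12] A. B. Philpott, Continuous-time flows in networks, *Math. Oper. Res.* 15 (1990), 640–661.

[13] M. C. Pullan, A duality theory for separated continuous linear programs, *SIAM J. Control Optim.* 34 (1996), 931–965.

[14] M. C. Pullan, A study of general dynamic network programs with arc time-delays, *SIAM J. Optim.* 7 (1997), 889–912.

[15] E. Shindin and G. Weiss, Symmetric strong duality for a class of continuous linear programs with constant coefficients, arXiv:1403.0112, 2014.
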